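# Near-optimal gain bounds for All-Pairs-Shortest-Paths by matrix inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

The distances on a strongly connected graph with adjacency matrix $\mathbf A$ can be read from the logarithms of the entries of $(\mathbf I-\gamma\mathbf A)^{-1}$, provided the gain $\gamma$ lies below a threshold $\gamma^*$. Jing and Meister proved $S\le 1/\gamma^*\le \Delta+\Delta^{d-1}$, where $S$ is the largest number of shortest paths between two nodes, $\Delta$ the largest out-degree, and $d$ the diameter. These bounds can be exponentially far apart. Here we show that the first is nearly the truth on every graph: with $N$ nodes and $\Delta,d\ge2$,

$$S\;\le\;\frac1{\gamma^*}\;\le\;S\cdot\min\{N,\Phi\},\qquad \Phi=O\!\left(\Delta+\frac{\Delta d}{\ln(\Delta d)}\right).$$

Our explicit factor $\Phi$ is asymptotically optimal for directed graphs, including its constant, when $\ln(\Delta d)\log_\Delta(S\Delta d)=o(d)$. On bipartite graphs the gap is additive: $1/\gamma^*\le S+\Delta(d+1)$. We also treat trees and weighted graphs. Finally, we bound the gain for a second readout of the same matrix. On square grids it returns exact distances at a gain of order $1/d$, where the logarithmic readout needs an exponentially small one.

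## 1 Introduction

An agent that navigates on a graph needs the distances from its possible next positions to its goal. Jing and Meister [1] showed that a linear recurrent network can supply all of these distances, which solves the all-pairs-shortest-paths (APSP) problem by analog means. The network has one parameter, the gain $\gamma$ of its units. A large gain gives wrong distances, while a small gain makes signals from remote nodes too weak to measure. So one wants the largest gain that gives the right answer.

The main guarantee of [1], its Theorem 2, requires a gain exponentially small in the diameter. The necessary condition there, its Theorem 1, involves only the number of shortest paths. On the Tower of Hanoi graph with six disks, the guarantee needs $\gamma$ below about $3\times10^{-30}$, yet the necessary condition excludes no gain below $1/2$. We will see that $\gamma=1/75$ works.

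We first recall the network and bound its response by following the edges on which a walk loses ground toward its goal. Then we show that the necessary condition becomes sufficient after a polynomial correction, and we construct graphs that need this correction. The same argument gives stronger results for bipartite graphs, for trees, and for a second readout of the network. We end with the consequences for numerical range.

## 2 The circuit and its gain threshold

All graphs are strongly connected, have $N\ge3$ nodes, and have no loops or multiple edges. They are unweighted except in Section 4.3. An undirected edge counts as two opposite directed edges. As in [1], $A_{ij}=1$ means that there is an edge $j\to i$. We write

- $D_{ij}$ for the distance from $j$ to $i$, and $d=\max D_{ij}$;
- $N^{(n)}_{ij}=[\mathbf A^n]_{ij}$ for the number of $n$-step walks from $j$ to $i$;
- $S_{ij}=N_{ij}^{(D_{ij})}$ for the number of shortest paths, and $S=\max S_{ij}$ for the **redundancy** of the graph;
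- $\Delta$ for the largest out-degree.

Linear units with gain $0<\gamma<1$, coupled through $\mathbf A$, turn an input $\vec u$ into the output $\gamma\mathbf Y\vec u$, where

$$\mathbf Y=(\mathbf I-\gamma\mathbf A)^{-1}.$$

The **R-distance** of [1] is $R_{ij}=\log_\gamma Y_{ij}$. It is **globally correct** if $\lceil R_{ij}\rceil=D_{ij}$ for all $i,j$, that is, if $\gamma^{D_{ij}}\le Y_{ij}<\gamma^{D_{ij}-1}$.

We will use a standard comparison principle. Fix $i$, and suppose that numbers $f_j\ge0$ satisfy

$$f_j\ \ge\ \delta_{ij}+\gamma\sum_{v:\,j\to v}f_v\qquad\text{for all }j. \tag{1}$$

By induction on $n$, they dominate each partial sum $\sum_{l\le n}N_{ij}^{(l)}\gamma^l$. So row $i$ of $\sum_l\gamma^l\mathbf A^l$ converges and is at most $f$. When all rows converge, the sum is $\mathbf Y$.

If the R-distance is globally correct, the rows of $\mathbf Y$ are positive and satisfy (1), so the series converges. Global correctness is therefore equivalent to

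$$\gamma Z_{ij}(\gamma)<1\quad\text{for all }i,j,\qquad\text{where}\quad Z_{ij}(\gamma)=\sum_{r\ge0}N_{ij}^{(D_{ij}+r)}\gamma^r. \tag{2}$$

The left side increases with $\gamma$. Hence there is a **threshold** $\gamma^*$ such that the R-distance is globally correct below $\gamma^*$ and incorrect above it. Keeping a single term of (2) gives, for every nonzero walk count,

$$\gamma^*\le\left(N_{ij}^{(D_{ij}+r)}\right)^{-1/(r+1)}. \tag{3}$$

In this notation, Theorems 1 and 2 of [1] say that

$$S\le 1/\gamma^*\le\Delta+\Delta^{d-1}. \tag{4}$$

The first inequality is (3) with $r=0$.

## 3 Direct edges and detours

Fix a goal $i$. The **excess** of an edge $j\to v$ is

$$x(j,v)=1+D_{iv}-D_{ij}\ \ge 0.$$

The edge is **direct** if its excess is zero, and a **detour** otherwise. This bookkeeping comes from algorithms that list the $k$ shortest paths [2, 3]. It has four elementary properties.

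1. The length of a walk from $j$ to $i$ is $D_{ij}$ plus the total excess of its edges.
2. For $j\ne i$, the numbers $S_{iv}$ over the direct edges $j\to v$ sum to $S_{ij}$. In particular, at most $\Delta-1$ detours leave $j$.
3. Every edge leaving $i$ has excess at least 2.
4. Every excess is a multiple of the **period** $p$, the greatest common divisor of the cycle lengths. Indeed, an excess is the difference in length of two walks from $j$ to $i$, and both can be closed by the same return path.

The next lemma turns a bound on the detours at each node into a bound on all walks.

**Lemma 1.** *Fix a goal $i$ and a number $t>0$, and put*

$$\lambda_j=\sum_{\text{detours }j\to v}\frac{S_{iv}}{S_{ij}}\,t^{x(j,v)}.$$

*Suppose that $\lambda_j\le\lambda$ for $j\neq i$, and that $\lambda_i\le\lambda+\varepsilon$ with $0\le\varepsilon<1$. Then for $\gamma\le t/(1+\lambda)$ and all $j$,*

$$S_{ij}\le Z_{ij}(\gamma)\le S_{ij}\,\frac{(1+\lambda)^{D_{ij}+1}}{1-\varepsilon}. \tag{5}$$

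*In particular, (2) holds in row $i$ for these gains if*

$$St(1+\lambda)^d<1-\varepsilon. \tag{6}$$

*Proof.* The lower bound is the first term of $Z_{ij}$. For the upper bound it suffices to take $\gamma=t/(1+\lambda)$. We verify (1) for

$$f_j=\frac{1+\lambda}{1-\varepsilon}\,S_{ij}\,t^{D_{ij}}.$$

For $j\ne i$, property 2 gives

$$\gamma\sum_{v:\,j\to v}f_v=\frac\gamma t\,(1+\lambda_j)f_j\le f_j.$$

At the goal every outgoing edge is a detour, so

$$1+\gamma\sum_{v:\,i\to v}f_v=1+\frac{\lambda_i}{1-\varepsilon}\le\frac{1+\lambda}{1-\varepsilon}=f_i.$$

Thus $\gamma^{D_{ij}}Z_{ij}\le f_j$, which is (5). Multiplying (5) by $\gamma$ gives the last claim. ∎

We take $\varepsilon=0$ everywhere except on trees.

## 4 Bounds on the gain

### 4.1 Global distance function

#### 4.1.1 A sufficient condition from redundant paths

For $\Delta,d\ge2$, let $w>0$ solve $we^w=(\Delta-1)d$, and set

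$$\Phi=(\Delta-1)\left(1+\frac dw\right).$$

Note that $w\sim\ln(\Delta d)$ as $\Delta d\to\infty$.

**Theorem 1.** *For every graph with $\Delta,d\ge2$,*

$$S\le\frac1{\gamma^*}\le S\cdot\min\{N,\Phi\}.$$

*The right inequality remains valid if $S,\Delta,d$ are replaced by upper bounds.*

*Proof.* The left inequality is in (4).

**The factor $\Phi$.** Take $t=e^{-w}/S$ and $\lambda=w/d$, so that $\lambda=(\Delta-1)St$. Since $we^w\ge2$, we have $w>\ln2$ and $t<1/2$. Property 2 gives $\lambda_j\le(\Delta-1)St=\lambda$ for $j\ne i$. Property 3 gives $\lambda_i\le\Delta St^2\le\lambda$. Also

$$St(1+\lambda)^d<e^{-w}e^{\lambda d}=1.$$

Lemma 1 applies to every goal, and so $1/\gamma^*\le(1+\lambda)/t=S\Phi$.

**The factor $N$.** Take $\gamma=1/(NS)$ and fix a goal $i$. Let $z_j^{(n)}$ be the contribution to $Z_{ij}$ from walks with fewer than $n$ detours, so $z_j^{(0)}=0$. A walk without detours is a shortest path. Any other walk follows an initial segment of a shortest path until its first detour. Therefore

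$$z_j^{(n+1)}\le\sum_P\Bigg(1+\sum_{u\in P}\ \sum_{\text{detours }u\to v}\gamma^{x(u,v)}z_v^{(n)}\Bigg), \tag{7}$$

where $P$ runs over the shortest paths from $j$ to $i$.

Let $\beta$ be the largest value of $\sum_{u\in P}\sum_{\text{detours }u\to v}\gamma^{x(u,v)}$ over all $j\ne i$ and all such $P$. No detour ends at $i$. The nodes of $P$ lie at different distances from the goal, so the detours from $P$ into a given node $v$ have different excesses. Together they contribute less than $\gamma/(1-\gamma)$. For $v=j$ the term of excess 1 is absent, because it would require a loop. Hence

$$S(\beta+\gamma)<\frac{S(N-1)\gamma}{1-\gamma}=\frac{NS-S}{NS-1}\le1.$$

Induction in (7) gives $z_j^{(n)}\le S/(1-S\beta)$ for all $j\ne i$. Letting $n\to\infty$, we find $Z_{ij}\le S/(1-S\beta)<1/\gamma$. Finally, property 3 gives

$$Z_{ii}\le1+\gamma^2\sum_{v\ne i}Z_{iv}<1+(N-1)\gamma<2<1/\gamma.$$

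So (2) holds. Both arguments used only upper bounds on the parameters. ∎

**Example 4.1.** The three-peg Tower of Hanoi graph with $n\ge2$ disks has $\Delta=3$ and $d=2^n-1$. Any two of its nodes are joined by at most two shortest paths [4]. Theorem 1 gives $\gamma^*=\Omega(n2^{-n})$, whereas the guarantee in (4) is doubly exponentially small in $n$. For $n=6$ we have $w\approx3.565$ and $2\Phi<75$. ∎

On any undirected graph, $S\le2(\Delta/2)^d$ by a theorem of Benjamini and Tzalik [5]. There, the gain guaranteed by Theorem 1 is always at least $2^{d-1}/(\Delta\Phi)$ times the gain guaranteed by (4).

#### 4.1.2 The correction factor is optimal

The factor $N$ cannot be reduced below $N-1$ in general. The complete graph has $S=1$, and its walk series diverges at $\gamma=1/(N-1)$. The factor $\Phi$ is needed over a wide range of redundancies.

**Theorem 2.** *Let $d\to\infty$, and let the integers $S\ge1$ and $\Delta\ge2$ vary with $d$ so that*

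$$\ln(\Delta d)\,\log_\Delta(S\Delta d)=o(d). \tag{8}$$

*Among directed graphs with redundancy at most $S$, out-degree at most $\Delta$ and diameter at most $d$,*

$$\min\gamma^*\ \sim\ \frac1{S\Phi}\ \sim\ \frac{\ln(\Delta d)}{(\Delta-1)\,S\,d}.$$

*If also $S\ge2$ and $\Delta\ge3$, the minimum over undirected planar graphs is the same up to an absolute constant factor.*

*Proof.* Condition (8) implies $w=o(d)$, so $\Phi\sim(\Delta-1)d/\ln(\Delta d)$. Theorem 1 bounds $\gamma^*$ from below. Appendix A constructs matching graphs, in which each detour opens up $S$ new routes to the goal. ∎

For fixed $\Delta$, condition (8) allows any $S$ with $\ln S=o(d/\ln d)$. Some restriction on $S$ is necessary. To see this, keep the first term of (2) and bound the others by $N_{ij}^{(n)}\le\Delta^{n-1}$, as in [1]. For $\gamma<1/\Delta$ this gives

$$\gamma Z_{ij}\le\gamma S+\frac{\gamma^2\Delta^d}{1-\gamma\Delta}.$$

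So $1/\gamma^*$ is at most the larger root $y$ of $(y-S)(y-\Delta)=\Delta^d$. That root increases with $S$ and equals $\Delta+\Delta^{d-1}$ at $S=\Delta^{d-1}$, a value that $S$ cannot exceed. This bound is never worse than (4), and it complements Theorem 1 when $S$ is close to $\Delta^{d-1}$.

#### 4.1.3 Additive bounds

The full factor $\Phi$ is needed only if a detour can greatly multiply the number of shortest paths. To measure this, define the **local redundancy**

$$K=\max_i\ \max_{\text{detours }j\to v}\left(\frac{S_{iv}}{S_{ij}}\right)^{1/x(j,v)}.$$

We have $1\le K\le S$, where the lower bound comes from the edges leaving the goal.

**Theorem 3.** *Every graph satisfies*

$$S\le1/\gamma^*\le S+K\Delta(d+1).$$

*If the period is at least 2, and in particular if the graph is bipartite, then*

$$S\le1/\gamma^*\le S+\Delta(d+1).$$

*Proof.* Put $c=K\Delta$ in the first case and $c=\Delta$ in the second. Take $t=1/(S+cd)$ and $\lambda=ct$. In the first case a detour contributes at most $(Kt)^x\le Kt$ to $\lambda_j$. In the second it contributes at most $St^2\le t$, by property 4. Either way, $\lambda_j\le\lambda$ for all $j$. Since $St=1-\lambda d<e^{-\lambda d}$, condition (6) holds. Hence $1/\gamma^*\le(1+\lambda)/t=S+c(d+1)$. ∎

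**Example 4.2.** On the $M\times M$ grid,

$$\binom{2M-2}{M-1}\le\frac1{\gamma^*}\le\binom{2M-2}{M-1}+8M-4.$$

This determines the threshold with exponentially small relative error. ∎

One can also find the best gain to use when only the number of nodes is known. Let $P_N$ be the largest product of positive integers with sum $N-2$. It is of order $3^{N/3}$, and equals $3^{(N-2)/3}$ when 3 divides $N-2$.

**Corollary 3.1.** *The maximum of $1/\gamma^*$ over graphs with $N$ nodes lies between $P_N$ and $P_N+N^3$.*

*Proof.* Place layers whose sizes realize $P_N$ between two single nodes, and join consecutive layers completely by undirected edges. This graph has $S\ge P_N$.

For the upper bound, fix any graph and a goal $i$. Let $n_l$ count the nodes $j$ with $D_{ij}=l$. Add every edge $j\to v$ with $v\ne j$ and $D_{iv}\ge D_{ij}-1$. Distances to $i$ are unchanged, and $Z_{ij}$ can only grow. In the new graph $S_{ij}=\prod_{0<l<D_{ij}}n_l\le P_N$, and a detour of excess $x$ multiplies this count by at most $N^{x-1}$. So the first case of the proof of Theorem 3 applies to row $i$, with $P_N,N,N,N-1$ in place of $S,K,\Delta,d$. ∎

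#### 4.1.4 The threshold on tree graphs

For trees, Theorem 3 of [1] guarantees a gain asymptotic to $1/\sqrt{\Delta d}$ as $d\to\infty$. The true worst case is larger by an unbounded factor.

**Theorem 4.** *Let $d\to\infty$, with $\Delta\ge2$ and $\ln\Delta=o(d)$. Among undirected trees with degree at most $\Delta$ and diameter at most $d$,*

$$\min\gamma^*\ \sim\ \tau:=\sqrt{\frac{\ln(\Delta d)}{2(\Delta-1)d}}.$$

*Proof.* On a tree $S=1$, and every detour has excess 2. Fix $0<\theta<1$. Lemma 1 applies with $t=\theta\tau$, $\lambda=(\Delta-1)t^2$ and $\varepsilon=t^2$. Both $\lambda$ and $\varepsilon$ tend to zero, and

$$t(1+\lambda)^d\le\tau\,(\Delta d)^{\theta^2/2}\longrightarrow0.$$

So (6) eventually holds, and $\gamma^*\ge(\theta-o(1))\tau$. Now let $\theta\to1$.

For the reverse bound, take a path of length $d$ and attach $\Delta-2$ leaves to each inner node. Put $k=\lceil\frac12\ln(\Delta d)\rceil$ and $B=(\Delta-1)(d-k)$. Walk from one end to the other. At $k$ chosen inner nodes, step to a neighbor other than the next node, and return at once. This produces $\binom{d-1}k(\Delta-1)^k\ge B^k/k!$ different walks of excess $2k$. Use (3), together with $\sqrt B\le e^k$ and the Stirling bound

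$$k!\,e^k\le e\,k^{k+1/2}. \tag{9}$$

The result is

$$\gamma^*\le\frac{(k!\sqrt B)^{1/(2k+1)}}{\sqrt B}\le e^{1/(2k+1)}\sqrt{k/B}\sim\tau.\qquad∎$$

### 4.2 Exact distances and shortest paths at larger gain

The R-distance fails above $1/S$ because it mistakes many long paths for one short path. A ratio of two responses can cancel the path count. Feed the output of the network into a second copy, and compare the two outputs. This gives the **Q-distance**

$$Q_{ij}=\frac{[\mathbf Y^2]_{ij}}{Y_{ij}}-1,$$

which we consider at gains where the walk series converges. Since $\mathbf Y^2=\sum_n(n+1)\gamma^n\mathbf A^n$, this is the mean length of a walk from $j$ to $i$, when each walk has weight $\gamma^{\text{length}}$. Such means are familiar from the theory of randomized shortest paths [6]. We show that their accuracy is governed by $K$ in place of $S$.

**Theorem 5.** *Consider a graph with period $p$ and local redundancy $K$. If*

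$$0<\gamma\le\frac1{4K\,[2\Delta(d+1)]^{1/p}}, \tag{10}$$

*then the walk series converges, and:*

*(a) $D_{ij}\le Q_{ij}<D_{ij}+\frac12$ for all $i,j$.*

*(b) For all $j\ne i$, every successor $v$ of $j$ that minimizes $R_{iv}$ satisfies $D_{iv}=D_{ij}-1$. Thus greedy descent on the R-distance follows shortest paths.*

*Conversely, if the series converges and (a) holds, then $\gamma<1/K$.*

*Proof.* Take $\lambda=1/(2d+2)$ and $t=(\lambda/\Delta)^{1/p}/K$. By property 4, $\lambda_j\le\Delta(Kt)^p=\lambda$ for all $j$. Condition (10) says that $\gamma\le t/4$. As $e(1+\lambda)<4$, Lemma 1 applies at the gain $e\gamma$, and

$$S_{ij}\le Z_{ij}(\gamma)\le Z_{ij}(e\gamma)<\sqrt e\,S_{ij}. \tag{11}$$

Let $X$ take the value $r$ with probability $N_{ij}^{(D_{ij}+r)}\gamma^r/Z_{ij}(\gamma)$. Then $Q_{ij}=D_{ij}+\mathbb EX$. By Jensen's inequality and (11),

$$e^{\mathbb EX}\le\mathbb Ee^X=\frac{Z_{ij}(e\gamma)}{Z_{ij}(\gamma)}<\sqrt e.$$

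This proves (a).

For (b), put $y=S_{ij}\gamma^{D_{ij}-1}/\Delta$. By property 2, some direct successor $v$ has $Y_{iv}\ge y$. By (11), a successor $v$ reached by a detour of excess $x$ has

$$Y_{iv}<\sqrt e\,\Delta(K\gamma)^x\,y\le\sqrt e\,\lambda\,y<y.$$

Minimizing $R_{iv}$ means maximizing $Y_{iv}$, so a direct edge is chosen.

For the converse, $\mathbb EX<\frac12$ is equivalent to

$$\sum_{r\ge1}(2r-1)N_{ij}^{(D_{ij}+r)}\gamma^r<S_{ij}.$$

A detour $j\to v$ of excess $x$ gives $N_{ij}^{(D_{ij}+x)}\ge S_{iv}$. Hence $S_{iv}\gamma^x<S_{ij}$ for every detour, which means $\gamma<1/K$. ∎

**Example 4.3.** On a rectangular grid of any dimension, $S_{ij}=D_{ij}!/\prod_l a_l!$, where the $a_l$ are the absolute coordinate differences. A detour has excess 2 and raises one $a_l$ by one, so it multiplies the count by at most $d$. Thus $p=2$ and $K\le\sqrt d$. On the square grid, (10) holds at

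$$\gamma=\frac1{12(d+1)}.$$

For the $50\times50$ grid, rounding $Q$ gives every distance at $\gamma=1/1188$. The R-distance needs $\gamma<4\times10^{-29}$. ∎

### 4.3 Weighted graphs

Now let each edge $j\to v$ have a positive real weight $W_{vj}$. As in [1], replace $\gamma\mathbf A$ by the matrix with entries $\gamma^{W_{vj}}$ on edges and zero elsewhere. Distances and redundancy refer to total weight, and the excess becomes $x(j,v)=W_{vj}+D_{iv}-D_{ij}$. For this setting, [1] proves convergence as $\gamma\to0$. The next result gives an explicit gain.

**Theorem 5′.** *Suppose that the graph has $m$ edges, and that every positive excess, for every goal, is at least $\eta>0$. If $\gamma^\eta<1/((m+1)S)$, then*

$$D_{ij}-\eta<R_{ij}\le D_{ij}\qquad\text{for all }i,j.$$

*For positive integer weights of any size, $S\le1/\gamma^*\le(m+1)S$.*

*Proof.* Let $Z_{ij}$ be the sum of $\gamma^{\text{total excess}}$ over walks from $j$ to $i$. Inequality (7) holds as before, for all $j$ including $i$. Each edge occurs at most once in its inner double sum, so the coefficients there total at most $m\gamma^\eta$. Induction gives

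$$1\le Z_{ij}\le\frac S{1-Sm\gamma^\eta}<\gamma^{-\eta}.$$

So the series converges, and the first claim follows from $Y_{ij}=\gamma^{D_{ij}}Z_{ij}$. For integer weights take $\eta=1$. Criterion (2) holds by the same comparison argument as before, and $Z_{ij}\ge S_{ij}$ gives $\gamma^*\le1/S$. ∎

## 5 Digital computation

### 5.1 Numerical range

At any globally correct gain, the smallest entry of $\mathbf Y$ lies between $\gamma^d$ and $\gamma^{d-1}$. The number format must therefore reach at least $(d-1)\log_2S$ binary orders of magnitude below one. By Theorem 1, $d\log_2(NS)$ orders are enough. The guarantee in (4) called for about $d^2\log_2\Delta$.

On the square grid the R-distance does need order $d^2$, by Example 4.2. The Q-distance needs only $O(d\log d)$, by Example 4.3. These statements concern the range of the entries, and do not address rounding errors inside a particular inversion routine.

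### 5.2 Choosing the gain

One need not know $S$ in advance. Try the gains $N^{-1},N^{-2},N^{-4},\dots$ in turn. After each inversion, test whether the rounded R-distances satisfy

$$D_{ii}=0,\qquad D_{ij}=1+\min_{v:\,j\to v}D_{iv}\quad(j\ne i).$$

These equations characterize the graph distances. By Theorem 1 and its proof, in exact arithmetic the test succeeds within $1+\lceil\log_2(1+\log_NS)\rceil$ inversions.

## 6 Discussion

### 6.1 Related work

The recovery of graph distance from a resolvent in the limit of small gain appears in the work of Chebotarev [7] and of Crane, Weischedel and Wardetzky [8]. The closest work to ours is that of Jing and Meister [1], who introduced the R-distance and the notion of global correctness. Their bounds (4) are the best earlier ones we know for this problem. They also proposed that greedy descent succeeds on grids because neighboring nodes have similar numbers of shortest paths. The parameter $K$ makes that explanation quantitative.

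Classical decay estimates for matrix inverses [9] use spectral information and do not take the redundancy into account. Our comparison argument is standard, and the notion of excess is borrowed from [2, 3]. The step that yields the new bounds is to build the comparison function from the shortest-path counts themselves.

The largest possible number of shortest paths in undirected graphs of bounded degree was studied by Benjamini and Tzalik [5] and determined by Yu and Zhu [10]. The product of layer sizes used in Corollary 3.1 is a known bound on that number; see Knor et al. [11]. These results control the first term of (2). A bound on the gain must also control all the longer walks.

Kivimäki, Shimbo and Saerens [6] give a matrix formula for mean walk costs, of which the Q-distance is a variant. Its convergence to graph distance is known from that theory. Ding, Münch and Lambiotte [12] estimate the range of shortest-path behavior in a routing model by requiring fewer than one sideways step per path on average. Theorem 5 supplies necessary and sufficient bounds of this kind that hold on every graph and differ by a factor $O(\Delta d)$.

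### 6.2 Applications and limits

For an analog circuit, Theorem 1 identifies the environments in which the R-distance tolerates a moderate gain. A family of graphs admits a gain inverse polynomial in $N$ exactly when its redundancy is polynomial in $N$. For the Q-distance with error below $1/2$, Theorem 5 gives the same statement with the local redundancy.

Signals still decay exponentially with distance, so additive noise continues to limit the reach of the circuit. We claim no improvement in the asymptotic running time of digital APSP. Two extremal questions remain open: the leading constant in Theorem 2 for undirected graphs, and the full dependence of the worst case on $S,\Delta,d$ outside the range (8).

## A Appendix: constructions for Theorem 2

Throughout, $k=\lceil\ln(\Delta d)\rceil$, and $d$ is large.

### A.1 A tree with many routes of excess $k$

Let $h=\lceil\log_\Delta S\rceil$, and take an integer $L\le d$ with $n:=L-1-(k+1)h>0$.

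A **broom of level** $\ell\ge h+1$ is a rooted tree with $S$ leaves, all at depth $\ell-1$. Its nodes of depth less than $h$ have at most $\Delta$ children, and its other nodes have at most one. Such a tree exists because $\Delta^h\ge S$. It has exactly $S$ nodes at each depth from $h$ to $\ell-1$. A node at depth $q$ is assigned **level** $\ell-q$. Call the node **free** if $q\ge h$ and its level is at least $h+1$.

Start with one broom of level $L$, and give its nodes **order** 0. For $r=0,\dots,k-1$, attach $\Delta-1$ new brooms to every free node $u$ of order $r$. Their roots become children of $u$, their level is the level of $u$, and their nodes have order $r+1$. Call the resulting tree $T$, and call its nodes of level 1 **terminals**. Write $r(u)$ for the order of $u$.

Each edge of $T$ either lowers the level by one or raises the order by one. The construction has the following properties.

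- **(T1)** Every node has at most $\Delta$ children, and a terminal has at most $\Delta-1$.
- **(T2)** A terminal of order $r$ has depth $L-1+r$.
- **(T3)** Let $C(u)$ be the set of terminals at or below $u$ that have order $r(u)$. They lie in the broom of $u$, so $1\le|C(u)|\le S$. For a terminal $a$, $C(a)=\{a\}$.
- **(T4)** $|T|\le(S\Delta L)^{k+1}$. Indeed, a broom has at most $SL$ nodes and carries at most $(\Delta-1)SL$ new brooms.

To count the terminals of order $k$, choose the levels $L=\ell_0,\ell_1,\dots,\ell_k$ of the successive brooms on the way to one of them. The constraints are $\ell_r\le\ell_{r-1}-h$ and $\ell_k\ge h+1$, and they have $\binom{n+k}k$ solutions. Each solution accounts for $S^{k+1}(\Delta-1)^k$ terminals. With $B=(\Delta-1)n$, there are therefore at least $S^{k+1}B^k/k!$ of them.

Suppose that these terminals give distinct walks of excess $k$ between two fixed nodes of a graph. Since $B\le e^k$, equations (3) and (9) show that for $k\ge8$,

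$$\gamma^*\le\frac{(k!\,B)^{1/(k+1)}}{SB}\le\frac k{S(\Delta-1)n}. \tag{12}$$

It remains to place $T$ in a graph whose diameter and redundancy are controlled for all pairs of nodes.

### A.2 Directed graphs

Put $H=(k+1)\lceil\log_\Delta(S\Delta d)\rceil$ and $L=d-4H-4$. By (8), $H=o(d)$ and $n\sim d$. By (T4), $|T|\le\Delta^H$.

Direct the edges of $T$ away from its root. Add a node $g$ and an edge from every terminal to $g$.

To make the graph strongly connected we add a return tree $U$. Call a node of $T$ an **entry** if its depth is a multiple of $2H+4$. Take a tree rooted at $g$, otherwise on new nodes, with at most $\Delta$ children per node and one leaf for each entry, all leaves at depth $H$. Direct it away from $g$, and subdivide each edge once to obtain $U$. Give each leaf an edge to its entry and an edge to $g$. For each original inner node other than $g$, give exactly one of its children in $U$ an edge to $g$. All out-degrees are at most $\Delta$.

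**Paths to $g$.** A node $u\in T$ has distance to $g$ equal to its level, and it has $|C(u)|\le S$ shortest paths to $g$.

A node of $U\setminus\{g\}$ has a unique shortest path to $g$, of length at most 3. This is clear for nodes with an edge to $g$. An original inner node has exactly one child with such an edge. Each remaining node has a single outgoing edge, which leads to an original node.

**Paths from $g$.** Each node of $U$ is reached by a unique path. For $z\in T$, let $z^*$ be the nearest entry at or above $z$. All entries are reached through $U$ in $2H+1$ steps. So the unique shortest path to $z$ enters $T$ at $z^*$, and has length

$$2H+1+\operatorname{dist}_T(z^*,z)\le4H+4.$$

Routing through $g$ shows that the graph is strongly connected, with diameter at most $L+4H+4=d$.

**Other pairs.** Let $v,z\ne g$. At most $S$ shortest paths from $v$ to $z$ pass through $g$. Suppose that some path avoids $g$. We show that the shortest such path is unique and cannot tie with the best route through $g$. There are three cases.

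- *Both nodes are in $U$.* The path avoiding $g$ is unique, and it is shorter than the path from $g$ to $z$.
- *Both nodes are in $T$.* The path avoiding $g$ is unique and has length less than $D_{gv}+k$. A route through $g$ has length at least $D_{gv}+2H+1$, which is greater.
- *$v\in U$ and $z\in T$.* Let $q\le2H$ be the depth of $v$ in $U$. A path avoiding $g$ is determined by the entry $y$ at which it reaches $T$, and has length $2H+1-q+\operatorname{dist}_T(y,z)$. Different entries at or above $z$ give different lengths. A tie with the best route through $g$ would require $\operatorname{dist}_T(y,z^*)=q+D_{gv}$. The left side is a multiple of $2H+4$, while the right side lies between 2 and $2H+3$.

Thus the redundancy is at most $S$. By (T2), the terminals of order $k$ give distinct walks of excess $k$ from the root of $T$ to $g$. Now (12) yields

$$\gamma^*\le(1+o(1))\,\frac{\ln(\Delta d)}{(\Delta-1)Sd}.\qquad∎$$

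### A.3 Undirected planar graphs

Build $T$ with $s=\lfloor S/2\rfloor$ in place of $S$ and $\Delta-1$ in place of $\Delta$. Keep the same $k$, and take $L=\lfloor d/16\rfloor$. By (8), $k\le L$ and $n\sim d/16$.

Let $T'$ be a mirror copy of $T$. Join each terminal $a$ to its image $a'$ by a new path of length $5L-r(a)$, called a **rung**. All edges are undirected.

The graph is planar: draw $T$ with its half-rungs in a half-plane, ending the half-rungs on the boundary, and reflect. Its degrees are at most $\Delta$, by (T1). Every node is within $4.5L$ of one of the two roots, and the roots are within $7L$ of each other. So the diameter is at most $16L\le d$.

**Pairs of tree nodes.** Every rung is longer than the diameter of $T$. Hence two nodes of the same tree have a unique shortest path, and a shortest path from $u\in T$ to $v'\in T'$ crosses exactly one rung.

Write $|u|$ for depth and $u\wedge a$ for the deepest common ancestor. By (T2), the length of the route through rung $a$ is a constant, depending on $u$ and $v$, plus

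$$F(a)=r(a)-2|u\wedge a|-2|v\wedge a|.$$

We claim that every minimizer $a$ lies in $C(u)\cup C(v)$. By symmetry assume $|u\wedge a|\ge|v\wedge a|$. Then $v\wedge a$ is a common ancestor of $u$ and $v$. So for any $b\in C(u)$,

$$|v\wedge a|\le|u\wedge v|\le|v\wedge b|.$$

Put $q=|u|-|u\wedge a|$. The order rises by at most one per edge, so $r(a)\ge r(u\wedge a)\ge r(u)-q$. Therefore

$$F(a)-F(b)\ge r(a)-r(u)+2q\ge q.$$

Minimality forces $q=0$, and then $r(a)=r(u)$. Thus $a\in C(u)$, as claimed. By (T3), there are at most $2s$ shortest paths from $u$ to $v'$.

**Nodes inside rungs.** Consider a shortest path from a node inside rung $a$ to a node $u\in T$. If it leaves the rung at $a$, it is unique. If it leaves at $a'$, it must cross a different rung, which by the claim belongs to $C(u)$. This gives at most $s+1$ paths. The case $u\in T'$ is symmetric.

For nodes inside different rungs $a$ and $b$, a shortest path cannot cross a third rung, because $C(a)\cup C(b)=\{a,b\}$. So there are at most two, one through each tree. Likewise, a shortest path between two nodes of the same rung stays in that rung.

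Thus the redundancy is at most $2s\le S$. The route between the two roots through a terminal of order $r$ has length $7L-2+r$, and hence excess $r$. Applying (12) with the present parameters gives

$$\gamma^*\le\frac k{s(\Delta-2)n}=O\!\left(\frac{\ln(\Delta d)}{(\Delta-1)Sd}\right).\qquad∎$$
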